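# Universal Optimality of Hashed Randomized Response under Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private mechanisms are usually compared on their worst-case input, although they are deployed on skewed data. We prove that one non-interactive mechanism, hashed randomized response (O-RR), is optimal on every distribution and for every additive bowl-shaped loss, up to an absolute constant factor in the number of users. The competitor may be fully interactive and may know all the probabilities up to relabeling. This holds for $n$ users and $k$ symbols whenever $e^\varepsilon\le n/\ln(kn)$. We give one decoder that extends the comparison to unknown distributions under the $\ell_1$ and $\ell_2^2$ losses, with remainders that are optimal up to logarithms. For large alphabets we find the exact factor in users that O-RR needs to match all interactive protocols. It tends to 1 as $\varepsilon\to0$ and is always below 4.

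## 1. Introduction

A provider that collects statistics under local differential privacy chooses its randomizer before seeing any data. The decoder on the server can be replaced later, but the reports cannot. The provider would therefore like to know that no other randomizer would have served much better, whatever the data look like and however accuracy is measured.

For binary data such a guarantee exists. Kairouz, Bonawitz and Ramage (2016) showed that Warner's randomized response is optimal for every loss and privacy level. For larger alphabets they introduced O-RR, which hashes a symbol and applies randomized response to the hash value. It matched or beat the alternatives in their simulations, and they suggested it as a general-purpose mechanism. They also observed that the best decoder changes with the skew of the distribution.

**Universal optimality.** We ask whether O-RR plays the role for general alphabets that Warner's mechanism plays for bits. Call the multiset of probabilities of a distribution its *shape*. We compare O-RR with an oracle that is told the shape and the loss, and then designs the best interactive private protocol for them. The oracle does not know which symbol has which probability.

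**Our contributions** are the following.

1. With a constant factor more users, O-RR matches this oracle on every distribution. The comparison holds for each symbol separately and for all bowl-shaped losses at once (Section 3).
2. One decoder, which does not know the shape, achieves the oracle's $\ell_2^2$ risk and twice its $\ell_1$ risk, up to lower-order terms. For fixed $\varepsilon$ the additive terms are $\tilde O(n^{-3/4})$ and $\tilde O(n^{-1/4})$. Both exponents and the factor two are optimal (Section 4).
3. When $n\asymp k^2\to\infty$, we find the exact factor in users that O-RR needs to match every interactive protocol, on every limiting shape and loss. It is $9/8$, $4/3$ and $2$ at $e^\varepsilon=2,3,8$. Against symmetric non-interactive mechanisms, the factor is 1 whenever $e^\varepsilon$ is an integer (Section 5).

**Related work.** The worst-case risk is well understood (Duchi et al., 2013; Ye and Barg, 2018, 2019; Canonne and Gentle, 2024; Pan, 2026), including its order under sequential interaction (Acharya et al., 2022). Wang et al. (2017) found the number of hash values that minimizes the variance of O-RR. Acharya et al. (2021) obtained minimax rates for sparse distributions. Beyond binary alphabets, many mechanisms are maximal in the Blackwell order (see Nam et al., 2026), so the binary argument does not extend. Jia and Gong (2019) and Wang et al. (2020) design decoders that exploit the shape, without comparing against all private protocols. Chen et al. (2021) give pointwise bounds under communication constraints.

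Our benchmark goes back to Robbins (1951). Without privacy, it was developed by Orlitsky and Suresh (2015), Valiant and Valiant (2016) and Han et al. (2025). There the oracle chooses only an estimator, whereas ours also chooses how the data are collected. To our knowledge, no guarantee of this kind was known under local privacy. Ghosh et al. (2009) proved universal optimality for a single count under central privacy.

## 2. Preliminaries

### 2.1 Local differential privacy

Write $\omega=e^\varepsilon>1$ and $\lambda=\omega-1$. User $j$ holds $X_j\in[k]$. A *protocol* is a finite rooted tree in which each internal node belongs to a user or to a public coin. The owner picks a child at random, with probabilities that may depend on the owner's symbol. The leaf reached is the *transcript*.

The protocol is $\varepsilon$-locally private if changing one user's symbol multiplies the probability of each transcript by at most $\omega$. This is the fully interactive model (Joseph et al., 2019). It includes applying one mechanism $Q$ independently to every user. All protocols below are $\varepsilon$-locally private.

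### 2.2 Private distribution estimation

The $X_j$ are i.i.d. from a distribution $p$ on $[k]$. An estimator maps transcripts to $[0,1]^k$, and its entries need not sum to one.

A loss $\ell(x,v)$ is *bowl-shaped* if it is nonincreasing in $x$ for $x\le v$ and nondecreasing for $x\ge v$. Examples are $|x-v|^q$, the Hellinger loss $(\sqrt x-\sqrt v)^2$, and the indicator of misclassifying a heavy hitter.

For a permutation $\pi$, let $p^\pi$ give mass $p_a$ to the symbol $\pi(a)$. With $\pi$ uniformly random, the *oracle risk* is
$$r^*_\ell(p,n)=\inf\ \mathbb E_\pi\,\mathbb E_{p^\pi}\sum_{a}\ell(\hat p_{\pi(a)},p_a).$$
The infimum is over $n$-user protocols and estimators, both of which may depend on $p$ and $\ell$. We write $r_q^*$ when $\ell(x,v)=|x-v|^q$.

### 2.3 O-RR

Let $g$ be $\lfloor\omega+1\rfloor$ or $\lceil\omega+1\rceil$. Each of $N$ users independently draws a cohort, that is, a function $h_j:[k]\to[g]$ from a 3-wise independent uniform hash family. She reports $h_j$ and a value $Y_j\in[g]$. This value equals $h_j(X_j)$ with probability $\omega/(\lambda+g)$ and each other value with probability $1/(\lambda+g)$.

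The *count* of symbol $i$ is $T_i=\#\{j:h_j(i)=Y_j\}$. It satisfies
$$T_i\sim\mathrm{Bin}(N,\mu(p_i)),\qquad \mu(v)=\frac{1+\kappa v}{g},\qquad \kappa=\frac{\lambda(g-1)}{\lambda+g}.$$
Our choice of $g$ gives $\lambda/3\le\kappa\le\lambda$ and $1/(3\omega)\le\mu(v)\le2/3$.

The empirical estimate $\tilde p_i=(gT_i/N-1)/\kappa$ is unbiased, and
$$\operatorname{Var}\tilde p_i\le\sigma^2(1+\kappa p_i),\qquad \sigma^2=\frac1{NI_g},\qquad I_g=\frac{\lambda^2(g-1)}{(\lambda+g)^2}.\tag{1}$$
Given $X_j$, the contributions of user $j$ to two different counts are independent. Hence $\operatorname{Cov}(\tilde p_i,\tilde p_{i'})=-p_ip_{i'}/N\le0$ for $i\ne i'$.

## 3. Arbitrary Distributions and Losses

Let $U$ be an independent uniform variable on $[0,1]$, used to break ties.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for all $k,n,\varepsilon$, all $\delta\in(0,1/2]$, and all*
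$$N\ge C_0\big(n+e^\varepsilon\ln(1/\delta)\big).$$
*For every $p$ and every $n$-user protocol with estimator $\hat p$, there is a nondecreasing $d:[0,N+1]\to[0,1]$ such that*
$$\mathbb E_p\,\ell\big(d(T_a+U),p_a\big)\le\mathbb E_\pi\mathbb E_{p^\pi}\,\ell(\hat p_{\pi(a)},p_a)+2\delta$$
*for every symbol $a$ and every bowl-shaped loss $\ell$ with values in $[0,1]$.*

Summing over symbols shows that monotone functions of the counts achieve the oracle risk up to $2k\delta$. If $e^\varepsilon\le n/\ln(kn)$, then $N=O(n)$ makes this term smaller than any fixed inverse power of $kn$. Thus interaction and a mechanism tailored to the shape, taken together, save at most a constant factor in users.

**Proof sketch.** Exchanging the labels of two symbols gives a binary testing problem. Any private transcript for this problem can be generated from $n$ independent three-valued variables, and those can be generated from one O-RR count. So the competitor separates no pair of probabilities better than the count does. The counts have monotone likelihood ratio, which lets us assemble these pairwise comparisons into one decoder, following Lehmann (1988). See Supplementary Section A.

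## 4. Decoding Unknown Shapes

The function $d$ in Theorem 1 depends on the shape. We now remove that dependence.

### 4.1 The held-out decoder

Run O-RR on two groups of $N$ users. Put $L=\ln(kN)$ and $\tau=\sigma/(4L^3)$.

1. Using the first group, place symbol $i$ in bin $\lfloor L^2\sqrt{T_i}\rfloor$.
2. For each nonempty bin $b$, let $m_b$ be its size and let $y_b$ be the average over $b$ of the second group's empirical estimates.
3. If $y_b>\tau$, give each symbol of $b$ the estimate $y_b$.
4. *Pool* the other bins. Their symbols share the mass $1-\sum_{b:\,y_b>\tau}m_by_b$ equally, with the common value clipped to $[0,2\tau]$.

Finally clip all estimates to $[0,1]$. The first three steps adapt the held-out estimator of Jelinek and Mercer (1985). Pooling is needed because privacy noise in a large bin of rare symbols can exceed the total probability mass.

### 4.2 Theoretical analysis

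The price of not knowing the shape is that of locating its distinguishable levels. Put $A=N/g$, and define the *level* of symbol $i$ as $\lfloor u(p_i)\rfloor$, where
$$u(v)=\sqrt A\,\big(\sqrt{1+\kappa v}-1\big).$$
The standard error at level $j$ is of order $\sigma_j=\sigma(1+j/\sqrt A)$, and so is the width of that level.

For $j\ge1$, let $M_j$ be the number of symbols at level $j$. Let $M_0=1+(\text{mass of level }0)/\sigma$. Define
$$\rho_q(p)=\sum_{j\ge0}\sigma_j^q\sqrt{M_j}.$$

**Theorem 2.** *There are absolute constants $C_1,C$ such that, if $N\ge C_1(n+e^\varepsilon L)$, the held-out decoder satisfies, for every $p$,*
$$\begin{aligned}
\mathbb E\|\hat p-p\|_1&\le(2+C/L)\,r_1^*(p,n)+CL^6\rho_1(p),\\
\mathbb E\|\hat p-p\|_2^2&\le(1+C/L)\,r_2^*(p,n)+CL^6\rho_2(p).
\end{aligned}$$
*If $N\min\{1,\varepsilon^2\}\ge1$, then $\rho_q(p)\le C\sqrt L\,(N\min\{1,\varepsilon^2\})^{1/4-q/2}$ for every $p$ and $q\in\{1,2\}$.*

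**Proof.** See Supplementary Section B. ∎

The alphabet size enters only through $L$. The result therefore applies to open alphabets, with $[k]$ a candidate list that contains the support.

**Proposition 3.** *Fix $\varepsilon$, an integer $K\ge1$ and $q\in\{1,2\}$, and let $n\to\infty$.*

*(a) For some $k\le n$, every protocol and estimator with $Kn$ users has, at some $p$, risk at least $Kr_q^*(p,n)+\Omega(n^{1/4-q/2}/\sqrt{\ln n})$.*

*(b) For $k=n^3$ and fixed $\gamma\in(0,1)$, no estimator has $\ell_1$ risk at most $(2-\gamma)r_1^*(p,n)+o(1)$ uniformly in $p$, even with $Kn$ non-private samples.*

*(c) Let $p_i\propto i^{-\beta}$ with fixed $\beta>1$, let $n\le k\le n^K$, and let $N\asymp n$. Then $L^6\rho_q(p)=o(r_q^*(p,n))$.*

**Proof.** See Supplementary Section C. ∎

Parts (a) and (b) show that the exponents and the factor two cannot be improved. Part (c) shows that the guarantee is purely multiplicative for Zipf distributions.

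## 5. Large Alphabets

We next determine the exact factor in users. Fix $\varepsilon$, let $k\to\infty$, and take $n=\lfloor\nu k^2\rfloor$ for a fixed $\nu>0$. At this scale the noise is comparable to a typical probability.

Let $G$ be a law on $[0,\infty)$ with mean one. A sequence of distributions has *limiting shape* $G$ if the empirical law of the numbers $kp_i$ converges weakly to $G$. The geometric and Dirichlet distributions simulated by Kairouz et al. (2016) have limiting shapes.

The loss is $k^{-1}\sum_i\psi(k\hat p_i-kp_i)$. Here $\psi\ge0$ is continuous, nonincreasing on $(-\infty,0]$, nondecreasing on $[0,\infty)$, and $O(1+t^2)$. The choice $\psi(t)=|t|$ gives the $\ell_1$ loss.

For a sequence of protocols and estimators, which may depend on $G$ and $\psi$, let $R_G$ be the supremum of the limit superior of the risk over sequences with limiting shape $G$. Define the scalar Bayes risk
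$$\mathcal B_G(s)=\inf_d\ \mathbb E\,\psi\big(d(\theta+Z/\sqrt s)-\theta\big),$$
where $\theta\sim G$ and $Z\sim\mathcal N(0,1)$ are independent. Finally, put
$$I=\frac{\lambda^2}{4\omega},\qquad
J=\begin{cases}\dfrac{(\omega^2-1)^2}{16\omega^2},&\omega\le3,\\[3mm]\dfrac{\lambda^2}{(1+\sqrt{1+\omega})^2},&\omega\ge3.\end{cases}$$

A mechanism is *symmetric* if relabeling its inputs only relabels its outputs. Examples are $k$-ary randomized response, basic RAPPOR and subset selection.

**Theorem 4.** *Parts (a)–(c) hold for all $G$, $\psi$ and $\nu$.*

*(a) The infimum of $R_G$ over decoders for O-RR is $\mathcal B_G(\nu I_g)$. Decoders that do not depend on $G$ come arbitrarily close.*

*(b) Every symmetric mechanism, applied independently to all users, has $R_G\ge\mathcal B_G(\nu I)$.*

*(c) Every fully interactive protocol has $R_G\ge\mathcal B_G(\nu J)$.*

*(d) For every $C<J/I_g$, there are $G$, $\nu$ and a two-round protocol with $n$ users whose $\ell_1$ risk $R_G$ is strictly below that of O-RR with $Cn$ users under any decoder.*

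Thus $J/I_g$ is exactly the factor in users that O-RR needs to match all protocols on all limiting shapes and losses. It is always below 4, and with $g=2$ it tends to 1 as $\varepsilon\to0$. When $e^\varepsilon$ is an integer, $I_g=I$, and the factor is
$$\frac JI=\begin{cases}\cosh^2(\varepsilon/2),&\varepsilon\le\ln3,\\[1mm] 4e^\varepsilon\big/\big(1+\sqrt{1+e^\varepsilon}\big)^2,&\varepsilon\ge\ln3.\end{cases}$$
At these privacy levels, O-RR matches every symmetric mechanism with no extra users. At all other levels, the better rounding of $g$ gives $I_g\ge0.97\,I$.

**Proof sketch.** We bound the information that a protocol can collect about differences within any set of symbols. This does not bound the information about one symbol, because a protocol may measure the total mass of a group very accurately. We therefore perturb the prior with a small amount of Gaussian noise. After the perturbation, group totals are useless for all but a vanishing fraction of the symbols. Each remaining symbol is then no easier to estimate than a scalar Gaussian mean. See Supplementary Section D.

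## 6. Conclusion

For additive losses, a provider can fix O-RR in advance and leave all adaptation to the decoder, at the cost of a constant factor in users.

The constants in Theorems 1 and 2 are large, and we have not optimized them. Theorem 4 gives the exact constant only when $n\asymp k^2$ and the competitor knows the limiting shape. We do not know whether $J/I_g$ is also the right factor for sparse distributions, or against an oracle that knows the shape exactly. Non-additive losses such as $\ell_\infty$ are not covered.

## References

- Acharya, Canonne, Liu, Sun, Tyagi (2022). Interactive inference under information constraints. *IEEE Trans. Inf. Theory*.
- Acharya, Kairouz, Liu, Sun (2021). Estimating sparse discrete distributions under privacy and communication constraints. *ALT*.
- Canonne, Gentle (2024). Locally private histograms in all privacy regimes. arXiv:2408.04888.
- Chen, Kairouz, Özgür (2021). Pointwise bounds for distribution estimation under communication constraints. arXiv:2110.03189.
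- Duchi, Jordan, Wainwright (2013). Local privacy and statistical minimax rates. *FOCS*.
- Feldman, McMillan, Talwar (2021). Hiding among the clones. *FOCS*.
- Ghosh, Roughgarden, Sundararajan (2009). Universally utility-maximizing privacy mechanisms. *STOC*.
- Han, Niles-Weed, Shen, Wu (2025). Besting Good–Turing. arXiv:2509.07355.
- Jelinek, Mercer (1985). Probability distribution estimation from sparse data. *IBM Tech. Disclosure Bull.*
- Jia, Gong (2019). Calibrate. arXiv:1812.02055.
- Joseph, Mao, Neel, Roth (2019). The role of interactivity in local differential privacy. *FOCS*.
- Kairouz, Bonawitz, Ramage (2016). Discrete distribution estimation under local privacy. *ICML*.
- Kairouz, Oh, Viswanath (2015). Secure multi-party differential privacy. *NeurIPS*.
- Le Cam (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.
- Lehmann (1988). Comparing location experiments. *Ann. Statist.*
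- Nam, Park, Lee (2026). Optimal privacy-utility trade-offs in LDP. arXiv:2605.02319.
- Orlitsky, Suresh (2015). Competitive distribution estimation: why is Good–Turing good. *NeurIPS*.
- Pan (2026). Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523.
- Robbins (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Berkeley Symposium*.
- Valiant, Valiant (2016). Instance optimal learning of discrete distributions. *STOC*.
- Wang, Blocki, Li, Jha (2017). Locally differentially private protocols for frequency estimation. *USENIX Security*.
- Wang, Lopuhaä-Zwakenberg, Li, Škorić, Li (2020). Locally differentially private frequency estimation with consistency. arXiv:1905.08320.
- Ye, Barg (2018). Optimal schemes for discrete distribution estimation under locally differential privacy. arXiv:1702.00610.
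- Ye, Barg (2019). Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. arXiv:1810.07283.

---

# Supplementary Material

## A. Proof of Theorem 1

Delete the unreachable nodes of the protocol. Let $f_j(t,x)$ be the product of the probabilities of user $j$'s moves on the path to node $t$ when $X_j=x$. Let $f_0(t)$ be the corresponding product for the public coin. Node $t$ is reached with probability $f_0(t)\prod_jf_j(t,x_j)$. Summing the privacy inequality over the leaves below $t$ gives
$$0<f_j(t,x)\le\omega f_j(t,x')\qquad\text{for all }x,x'.\tag{2}$$
Write $f_j(t,p)=\sum_xp_xf_j(t,x)$. Under $p$, transcript $y$ has probability $f_0(y)\prod_jf_j(y,p)$.

Suppose $s=\sum_xc_xf_j(\cdot,x)$ is nonnegative and $\sum_xc_x=1$, where the $c_x$ may have either sign. Then $s$ defines a *strategy* for user $j$: at her node $t$, move to child $t'$ with probability $s(t')/s(t)$. If the users play strategies $s_1,\dots,s_n$, the transcript has law $f_0\prod_js_j$.

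The next lemma combines this factorization, used for bits by Kairouz et al. (2015), with a decomposition in the style of Feldman et al. (2021).

**Lemma 5.** *Let $\nu_1,\nu_2,\nu_3$ be distributions, let $0\le v<v'$ with $v+v'\le1$, and put $\Delta=v'-v$. Let*
$$p^+=v'\nu_1+v\nu_2+(1-v-v')\nu_3,$$
*and define $p^-$ by exchanging $v$ and $v'$. Put*
$$\alpha=\frac{\omega v+v'}{\omega+1}+\frac{1-v-v'}{2\omega},\qquad\alpha'=\alpha+\frac{\lambda\Delta}{\omega+1}.$$
*On $\{+,-,0\}$, let $D_+=(\alpha',\alpha,1-\alpha-\alpha')$ and $D_-=(\alpha,\alpha',1-\alpha-\alpha')$. Then one Markov kernel maps $D_\pm^{\otimes n}$ to the transcript law under $p^\pm$.*

**Proof.** For each user, write $F_m=f_j(\cdot,\nu_m)$ and set
$$s_+=\frac{\omega F_1-F_2}\lambda,\qquad s_-=\frac{\omega F_2-F_1}\lambda,\qquad s_0=\frac{\omega F_3-(F_1+F_2)/2}\lambda.$$
By (2), these are strategies. Solving for the $F_m$ gives
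$$F_1=\frac{\omega s_++s_-}{\omega+1},\qquad F_2=\frac{s_++\omega s_-}{\omega+1},\qquad F_3=\frac{s_++s_-}{2\omega}+\frac\lambda\omega s_0.$$
So $f_j(\cdot,p^\pm)$ is the $D_\pm$-mixture of the three strategies. The kernel runs the protocol with each user playing the strategy named by her coordinate. ∎

Since $\omega/(\omega+1)\ge1/2$, we have
$$\alpha\ge\frac{1+\lambda v}{2\omega},\qquad\frac{\alpha'}\alpha\le1+\frac{2\lambda\Delta}{1+\lambda v},\qquad\alpha+\alpha'=\frac{1+\lambda(v+v')}\omega.\tag{3}$$
In particular, $\mathrm{KL}(D_+\|D_-)\le(\alpha'-\alpha)^2/\alpha\le\lambda^2\Delta^2/2$. Any two distributions at total variation distance $\Delta$ have the form $p^\pm$ with $v=0$. By Pinsker's inequality, their transcript laws satisfy
$$\mathrm{TV}\le\lambda\Delta\sqrt n/2.\tag{4}$$

**Lemma 6.** *For $N$ as in Theorem 1, one Markov kernel maps $\mathrm{Bin}(N,\mu(v'))$ and $\mathrm{Bin}(N,\mu(v))$ to within total variation distance $\delta$ of $D_+^{\otimes n}$ and $D_-^{\otimes n}$, respectively.*

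**Proof.** Put $x=\mu(v)$ and $x'=\mu(v')$. Both lie in $[1/(3\omega),2/3]$. Below, $c$ and $C$ are absolute constants.

If $x'\ge2x$, comparing the count with $3Nx'/4$ identifies the hypothesis with error at most $e^{-cNx'}\le\delta$. We then sample from the corresponding law.

Suppose $x'<2x$. Arranging the successes in uniformly random order turns the count into $N$ independent Bernoulli trials. Put $o=x/(1-x)$ and $o'=x'/(1-x')$, both at most 2. Mark each success $+$ with probability $1/2$, and each failure $-$ with probability $\sqrt{oo'}/2$. The odds of $+$ among the marks are $(o'/o)^{1/2}$ under $x'$ and the reciprocal under $x$.

As in von Neumann's coin procedure, split the marks into groups and discard some of them. We use groups of 12 and keep the unanimous ones. Each group is kept with probability at least $2^{-11}$. A kept group gives a sign with odds $(o'/o)^{\pm6}$, and by (3),
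$$(o'/o)^6\ge(x'/x)^6\ge1+\frac{6\kappa\Delta}{1+\kappa v}\ge\frac{\alpha'}\alpha.$$
Flip each sign with the probability that reduces these odds to $(\alpha'/\alpha)^{\pm1}$.

Now select each of $n$ positions independently with probability $\alpha+\alpha'$. Fill the selected positions with successive signs and the others with 0. With an unlimited supply of trials, this produces $D_\pm^{\otimes n}$ exactly.

By (3), $\alpha+\alpha'\le18x'\le36x$. Chernoff bounds show that at most $C(nx+\ln(1/\delta))$ signs are needed, except with probability $\delta/2$. They also show that $N$ trials supply at least $cNx$ signs, except with probability $2e^{-cNx}$. Since $Nx\ge C_0(nx+\frac13\ln(1/\delta))$, a large enough $C_0$ finishes the proof. ∎

**Construction of the decoder.** Let $F_a(z)=\mathbb P(\hat p_{\pi(a)}>z)$, where the probability includes the random $\pi$. Suppose $p_a<p_b$. Given $\pi$, consider the event $\{\hat p_{\pi(b)}>z\}$ under $p^\pi$ and under the distribution with the masses of $\pi(a)$ and $\pi(b)$ exchanged. Averaged over $\pi$, its probabilities are $F_b(z)$ and $F_a(z)$. Lemmas 5 and 6 therefore give a randomized test $\phi$ with
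$$\mathbb E\phi(T_a)\le F_a(z)+\delta,\qquad\mathbb E\phi(T_b)\ge F_b(z)-\delta.\tag{5}$$

Let $c(z)$ be the least $c\in[0,N+1]$ such that
$$\mathbb P(T_a+U>c)\le F_a(z)+\delta\quad\text{for all $a$ with }p_a\le z.\tag{6}$$
The estimator takes finitely many values, so $c(z)$ is a nondecreasing right-continuous step function. We claim that
$$\mathbb P(T_b+U>c(z))\ge F_b(z)-\delta\quad\text{for all $b$ with }p_b>z.\tag{7}$$
This is trivial if $c(z)=0$. Otherwise (6) is an equality for some $a$. By the Neyman–Pearson lemma, the threshold test is then at least as powerful as the test in (5), which proves (7).

Set $d(t)=\min\{z\in[0,1]:t\le c(z)\text{ or }z=1\}$. For $z<1$, we have $d(t)>z$ exactly when $t>c(z)$. By (6), (7) and monotone limits, every half-line $H$ that does not contain $p_a$ satisfies
$$\mathbb P(d(T_a+U)\in H)\le\mathbb P(\hat p_{\pi(a)}\in H)+\delta.$$
Each set $\{x:\ell(x,p_a)>s\}$ is either all of $[0,1]$ or the part of $[0,1]$ covered by at most two disjoint such half-lines. Integrating over $s\in[0,1]$ proves the theorem. ∎

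## B. Proof of Theorem 2

Take $C_1$ large and $\delta=(kN)^{-3}$. Then $L$ and $A/L$ exceed any required absolute constant. We have $\sigma\ge1/N$, so $k^2\delta\le\rho_q(p)$. Also $(2A)^{-1/2}\le\kappa\sigma\le A^{-1/2}$. Inverting $u=u(v)$ gives
$$\sigma u\,(2+u/\sqrt A)\le v\le\sqrt2\,\sigma u\,(2+u/\sqrt A).\tag{8}$$

Write $P_v=\mathrm{Bin}(N,\mu(v))$, with mean $m=N\mu(v)\ge A$. Call a count $t$ *typical for $v$* if $|\sqrt t-\sqrt m|\le4\sqrt L$. By Bernstein's inequality, atypical counts have $P_v$-probability at most $\delta$. We use two facts.

**(F1)** *If a bin's range of counts contains one typical for $v$, then $P_v$ varies over that range by a factor at most $1+C/L$.* The range has length $O(\sqrt m/L^2)$, and on it, with $\mu=\mu(v)$,
$$\frac{P_v(t+1)}{P_v(t)}=1+\frac{m-t-1+\mu}{(t+1)(1-\mu)}=1+O\big(\sqrt{L/m}\big).$$

**(F2)** *If $v\le\sigma/L^2$ and $t$ is typical for $0$ or for $v$, then $P_v(t)/P_0(t)=1+O(1/L)$.* The derivative of the log-likelihood in $\mu$ is $(t-N\mu)/(\mu(1-\mu))=O(g\sqrt{AL})$. It is integrated over an interval of length $\kappa v/g\le1/(g\sqrt A\,L^2)$.

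**Step 1: a comparison vector.** Fix $q\in\{1,2\}$. Theorem 1, followed by averaging over $U$, gives $d:\{0,\dots,N\}\to[0,1]$ with
$$\sum_i\mathbb E|d(T_i)-p_i|^q\le r_q^*+3k\delta.$$
Independently draw $c$ from the law of $d(T)$ under $P_0$, conditioned on $d(T)\le4\tau$. If that event is empty, take $c=0$. Define $d'$ by replacing every value of $d$ that is at most $4\tau$ with $c$.

This multiplies each symbol's risk by at most $1+C/L$ and adds at most $C\delta$:

- If $p_i\le\sigma/L^2$, apply (F2) twice, using that $d(T)$ and $d'(T)$ have the same law under $P_0$.
- If $p_i>\sigma/L^2=4\tau L$, then at each changed count $t$ we have $|c-p_i|\le p_i\le|d(t)-p_i|/(1-1/L)$.

For each bin $b$, independently choose a uniform count $t_b$ in its range, and put $z_i=d'(t_b)$ for $i\in b$. By (F1),
$$\mathbb E\|z-p\|_q^q\le(1+C/L)r_q^*+Ck\delta.\tag{9}$$
The vector $z$ is constant on bins, and each of its values either equals $c\le4\tau$ or exceeds $4\tau$.

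**Step 2: a deterministic comparison.** Let $a_b$ be the average of $p$ over bin $b$, and put $\xi_b=y_b-a_b$. Let $W$ be the set of pooled bins with $a_b\le2\tau$. Merge the bins of $W$ into one cell and keep every other bin as its own cell. Let $x$ be $p$ averaged over cells.

Suppose $b\in W$ has value $z_b>4\tau$, so that $z_b>2a_b$. The convex function $\varphi(t)=\sum_{i\in b}|t-p_i|^q$ then satisfies $\varphi(0)\le\varphi(z_b)$, and hence $\varphi(c)\le\varphi(z_b)$. We can therefore make $z$ constant on cells without increasing its loss. The mean is the best constant for $q=2$ and is within a factor two of the best for $q=1$. Thus
$$\|x-p\|_q^q\le(3-q)\|z-p\|_q^q.\tag{10}$$

Put $E_1=\sum_{b\notin W}m_b|\xi_b|$ and $E_2=\sum_bm_b\xi_b^2$. We may ignore the final clipping, which only reduces the loss.

- On an unpooled bin, $|\hat p_i-x_i|=|\xi_b|$.
- On a pooled bin outside $W$, $|\hat p_i-x_i|\le a_b\le2|\xi_b|$.
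- On $W$, $x$ has a common value $\bar a\le2\tau$. The mass shared by the pool, minus $\bar a$ times the size of the pool, is
$$\sum_{b\text{ pooled},\,b\notin W}m_b(a_b-\bar a)-\sum_{b\text{ unpooled}}m_b\xi_b.$$
This has absolute value at most $2E_1$. So on $W$ the differences $|\hat p_i-x_i|$ sum to at most $2E_1$, and each is at most $2\tau$.

Consequently,
$$\|\hat p-x\|_1\le4E_1,\qquad\|\hat p-x\|_2^2\le4E_2+4\tau E_1.\tag{11}$$

**Step 3: the noise.** The event that some first-group count is atypical adds at most $k^2\delta$ to the risk. Condition on a first group with only typical counts. Each level then meets at most $K=CL^{5/2}$ bins, and two levels that meet the same bin differ by at most $10\sqrt L$.

By (1) and the nonpositive covariances,
$$\mathbb E(m_b\xi_b)^2\le V_b:=\sum_{i\in b}\sigma^2(1+\kappa p_i).$$
A symbol at level $j$ contributes at most $4\sigma_j^2$ to $V_b$. Hence $\mathbb EE_2\le\sum_bV_b/m_b\le4K\rho_2$.

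To bound $E_1$, first consider bins with $a_b<\tau/2$. They meet level 0, so there are at most $K$ of them. Such a bin lies outside $W$ only if $\xi_b>\tau/2$. Its expected contribution is therefore at most $2V_b/(\tau m_b)\le16L^3\sigma$.

Every other bin contributes at most $\sqrt{V_b}\le2\sum_j\sigma_j\sqrt{m_{bj}}$, where $m_{bj}$ counts its symbols at level $j$. For $j\ge1$, we have $\sum_b\sqrt{m_{bj}}\le\sqrt{KM_j}$. For $j=0$, note that by (8) the bins meeting level 0 have total mass at most $C\sqrt L\,\sigma\sum_jM_j$. Those with $a_b\ge\tau/2$ thus contain at most $CL^{7/2}\sum_jM_j$ symbols. For these bins, Cauchy–Schwarz gives $\sum_b\sqrt{m_{b0}}\le CL^3\sum_j\sqrt{M_j}$.

Altogether, $\mathbb EE_1\le CL^{11/2}\rho_1$. Combining this with (9)–(11) proves the $\ell_1$ bound. For the $\ell_2^2$ bound, also use $\tau\rho_1\le\rho_2/L^3$ and $(a+b)^2\le(1+1/L)a^2+(1+L)b^2$.

**Step 4: the uniform bound.** By (8), $\sum_{j\ge1}j\sigma_jM_j\le1$. Occupied levels satisfy $j\le\sqrt N$ and
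$$\sigma_j\le\bar\sigma:=\sigma\sqrt{1+\kappa}\le C(N\min\{1,\varepsilon^2\})^{-1/2}.$$
By Cauchy–Schwarz,
$$\sum_{j\ge1}\sigma_j^q\sqrt{M_j}\le\Big(\sum_{1\le j\le\sqrt N}\bar\sigma^{2q-1}/j\Big)^{1/2}\le\sqrt L\,\bar\sigma^{q-1/2}.$$
Level 0 contributes at most $\sigma^q\sqrt{1+1/\sigma}\le C\bar\sigma^{q-1/2}$. ∎

## C. Proof of Proposition 3

**(a)** Put $s=1/(\lambda\sqrt{Kn})$, $D=s\ln n$ and $m=\lfloor(8D)^{-1/2}\rfloor$. For $b\in\{0,1\}^m$, give the $j$th of $m$ pairs of symbols the masses $(2j-1)D+b_js$ and $2jD-b_js$. One further symbol takes the remaining mass, which is at least $5/8$.

All the probabilities differ by at least $D/2$. The oracle can run O-RR and round each estimate to the nearest of them. By Hoeffding's inequality, its risk is $e^{-\Omega(\ln^2n)}$.

By (4), changing one bit of $b$ moves the transcript law of $Kn$ users by at most $1/2$. Assouad's lemma then gives risk $\Omega(ms^q)$ for some $b$, as claimed.

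**(b)** The oracle has zero risk on the uniform distribution. The supposed estimator must therefore be within $o(1)$ of uniform, in probability, under that distribution.

Let $p$ instead be uniform on a random set of $\lceil\gamma k/4\rceil$ symbols. In both cases the sample has no repeats with probability $1-o(1)$, and given that event the two sample laws agree. So the estimator's average risk on these $p$ is at least $2-\gamma/2-o(1)$. But the zero vector shows that $r_1^*\le1$, a contradiction.

**(c)** On occupied levels, $\sigma_j\asymp\sigma\asymp n^{-1/2}$. With $s=\sigma^{-1/\beta}$, we have $\sum_jM_j=O(s)$. Symbols beyond rank $s'=\sigma^{-1/(\beta+1)}$ have level $O(s')$, so only $O(s')$ levels are occupied. Hence $\rho_q=O(\sigma^q\sqrt{ss'})$.

Pair rank $i$ with rank $2i$ for $Cs\le i<2Cs$, where $C$ is a large constant. The probabilities in a pair differ by $\Theta(\sigma)$ and by at most $1/(\lambda\sqrt n)$. Applying (4) to their exchange shows that the laws of their two estimates are within total variation distance $1/2$. Each pair therefore costs $\Omega(\sigma^q)$, so $r_q^*=\Omega(\sigma^qs)$. Finally, $s'/s$ decays polynomially in $n$. ∎

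## D. Proof of Theorem 4

### D.1 The scalar problem and the upper bound

**Lemma 7.** *The function $\mathcal B_G(s)$ is jointly continuous in $s>0$ and in $G$, for weak convergence. Its infimum is approached by rules $d(y)=y+\varphi(y)$ with $\varphi$ bounded and Lipschitz.*

**Proof.** Clipping $d(y)$ to $[y-K,y+K]$ can increase the loss only if $|y-\theta|>K$. The error is then at most $2|y-\theta|$. So the cost of clipping vanishes as $K\to\infty$, uniformly in $G$ and locally uniformly in $s$.

For $|\varphi|\le K$, the risks at fixed $\theta$ are uniformly bounded and equicontinuous in $(\theta,s)$, for $s$ in a compact subset of $(0,\infty)$. This gives continuity. A bounded measurable $\varphi$ can be approximated in probability by Lipschitz functions with the same bound. ∎

Put $\theta_i=kp_i$. The variables $k\tilde p_i-\theta_i$ are centered, rescaled binomials with uniformly bounded fourth moments. They converge in law to $\mathcal N(0,1/(\nu I_g))$, uniformly for bounded $\theta_i$. Applying a rule from Lemma 7 to each $k\tilde p_i$ therefore achieves its Gaussian risk in the limit. The convergence is uniform over the class $\mathcal D_K$ of rules whose $\varphi$ has bound and Lipschitz constant $K$. This proves the upper bound in (a).

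To avoid knowing $G$, reserve a fraction $\gamma$ of the users. The empirical law of their rescaled estimates converges in probability to $G*\mathcal N(0,1/(\gamma\nu I_g))$. This follows from Chebyshev's inequality and the bivariate central limit theorem, since the correlations vanish.

Choose $\hat G$ whose convolution with this Gaussian is within $1/k$ of being closest to the empirical law in Lévy distance. Gaussian characteristic functions do not vanish, so $\hat G\to G$ in probability. For the other users, apply a rule in $\mathcal D_K$ that is within $1/k$ of optimal for $\hat G$. The limiting risk tends to $\mathcal B_G(\nu I_g)$ as $\gamma\to0$ and $K\to\infty$.

### D.2 Information rates

For a distribution $p$ and a nonempty set $F\subseteq[k]$, define
$$\chi_j(y)=\operatorname{Var}_{i\in F}\left[\frac{f_j(y,i)}{f_j(y,p)}\right]\in[0,\omega^2],$$
where $i$ is uniform on $F$. A sequence of protocols has *rate $H$* if
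$$\mathbb P_p\Big(\frac1n\sum_j\chi_j>H+\gamma\Big)\to0$$
for every $\gamma>0$ and all sequences $(p,F)$ with $|F|$ and $k\max_ip_i$ bounded.

**Lemma 8.** *All protocols have rate $J$, symmetric mechanisms have rate $I$, and O-RR has rate $I_g$.*

**Proof.** *One report.* For a mechanism $Q$, write $Q(y|i)=c(y)x_i(y)$ with $c(y)=\min_iQ(y|i)$, so that $x_i\in[1,\omega]$. Let $a=\sum_ip_ix_i$, and let $x$ be the average of the $x_i$ over $F$. Then $\sum_yca=\sum_ycx=1$ and
$$\mathbb E\chi=\sum_yc\,\frac{\operatorname{Var}_F(x_i)}a\le\sum_yc\,\frac{(x-1)(\omega-x)}a.\tag{12}$$
To prove $\mathbb E\chi\le J$, it suffices to find $\alpha,\beta$ with $\alpha+\beta=J$ and
$$(x-1)(\omega-x)/a\le\alpha a+\beta x\qquad\text{for all }a,x\in[1,\omega].$$
By convexity in $a$, only $a=1$ and $a=\omega$ need checking. Put
$$\phi(\beta)=\max_{x\in\mathbb R}\big[(x-1)(\omega-x)-\beta x\big]=\frac{(\omega+1-\beta)^2}4-\omega.$$
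Taking $\alpha=\phi(\beta)$ settles $a=1$. We choose $\beta$ as follows.

- If $\omega\le3$, take $\beta=\lambda^2/(2\omega)$. Substitution gives $\alpha+\beta=J$ and $\phi(\omega\beta)=\omega^2\alpha$. The second identity settles $a=\omega$.
- If $\omega\ge3$, take $\beta=\lambda\omega/(1+\sqrt{1+\omega})^2$. Substitution gives $\alpha=-\beta/\omega$, so $\alpha+\beta=J$. At $a=\omega$ we need $(x-1)(\omega-x)/\omega\le\beta(x-1)$, which holds because $\beta\ge\lambda/\omega$.

*Interaction.* Fix $z>0$ and define $W_j$ backwards on the tree. At leaves, let $W_j=e^{z\chi_j}$. At user $j$'s nodes, average over the children with her transition probabilities under $p$. At all other nodes, take the maximum over the children. Then $\prod_jW_j$ is a supermartingale along the protocol's path.

Fix a maximizing child at every node not owned by user $j$. On the leaves that remain reachable, $Q(y|i)=f_j(y,i)$ is an $\varepsilon$-private mechanism. The one-report bound and Hoeffding's lemma give $W_j(\text{root})\le\exp(zJ+z^2\omega^4/8)$. Therefore
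$$\mathbb E\,e^{z\sum_j\chi_j}\le\exp\big(nzJ+nz^2\omega^4/8\big).$$
Markov's inequality with small $z$ gives rate $J$.

*Symmetric mechanisms.* The $\chi_j$ are i.i.d. and bounded, so it suffices to bound their mean. Under the law proportional to $c$, the $x_i$ are exchangeable. Let $\bar x$ be their average over $[k]$. Given their multiset, $a$ has mean $\bar x$ and variance $O(\sum_ip_i^2)=o(1)$, and $\operatorname{Var}_F(x_i)$ has mean at most
$$(\bar x-1)(\omega-\bar x)\le I\bar x^2.$$
The last inequality rearranges to $((\omega+1)\bar x-2\omega)^2\ge0$. The equality in (12) now gives $\mathbb E\chi\le I\sum_yc\bar x+o(1)=I+o(1)$.

*O-RR.* For the report $(h,y)$, take instead $c=\mathbb P(h)/(\lambda+g)$ and $x_i=1+\lambda\mathbf 1\{h(i)=y\}$. Under the law proportional to $c$, the $x_i$ are pairwise independent, with mean $1+\lambda/g$ and variance $\lambda^2(g-1)/g^2$. So $a\to1+\lambda/g$ in mean square. Since $\sum c=(1+\lambda/g)^{-1}$, the equality in (12) gives $\mathbb E\chi\le I_g+o(1)$. ∎

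### D.3 From rates to risks

Together with Lemma 8, the next lemma proves (b), (c) and the lower bound in (a). Its proof uses limits of experiments (Le Cam, 1986).

**Lemma 9.** *Protocols with rate $H>0$ have $R_G\ge\mathcal B_G(\nu H)$ for all estimators.*

**Proof.** A diagonal argument shows that, for fixed protocols and estimators, $R_G\ge\limsup R_{G'}$ as $G'\to G$ weakly. By Lemma 7, we may assume that $G$ has finite support in $(0,\infty)$. It suffices to prove $R_G\ge\mathcal B_G(s)$ for each $s>\nu H$.

*The prior.* Fix an integer $m$, put $\eta=m^{-1/3}$, and let $k$ run through multiples of $m$. Split $[k]$ into blocks of size $m$. Independently in each block, draw $V\sim G^{\otimes m}$ and $Z\sim\mathcal N(0,\mathrm{Id}_m)$. Set
$$\theta=\mathbf 1+P(V+\eta Z),$$
where $P$ subtracts the mean of a vector. If $\theta$ has a negative entry, replace the whole vector by $\mathbf 1$. Let $p=\theta/k$ on the block.

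As $m\to\infty$, the probability $\beta_m$ of a replacement tends to zero, and $\theta_1-V_1\to0$ in probability. For fixed $m$, the empirical law of the $kp_i$ converges in probability to the law $G_m$ of $\theta_1$. Also $G_m\to G$.

Let $\mathcal I=[0,1+\max\operatorname{supp}G]$. Clipping a rescaled estimate to $\mathcal I$ does not increase its loss when $\theta_i\in\mathcal I$. Moreover, $\psi$ is bounded and uniformly continuous on compact sets. It follows that $R_{G_m}\ge b_m-o_m(1)$, where $b_m$ is the limit inferior in $k$ of the average Bayes risk for estimating the $V_i$ with estimates in $\mathcal I$. It remains to show that $\liminf_mb_m\ge\mathcal B_G(s)$.

*The limit in $k$.* When estimating $V_i$, reveal all other blocks and the other coordinates $V_{-i}$ of its own block. For each $k$, fix a block and values of the other blocks that minimize the resulting block-averaged Bayes risk to within $1/k$. Let $p^0$ have these values outside the block and equal $1/k$ on it.

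Define $a_j\in\mathbb R^m$ by $a_j(i)=f_j(y,i)/f_j(y,p^0)$, and put
$$S=\frac1k\sum_jPa_j,\qquad\Gamma=\frac1{k^2}\sum_jPa_ja_j^\top P.$$
The likelihood ratio of $p^0+Ph/k$ to $p^0$ is
$$\Lambda_k(h)=\prod_j\Big(1+\frac{\langle h,Pa_j\rangle}k\Big)=\exp\Big(\langle h,S\rangle-\tfrac12h^\top\Gamma h+O(1/k)\Big).$$
The error is uniform in the transcript and in bounded $Ph$.

The polynomial $h\mapsto\mathbb E_{p^0}\Lambda_k(h)$ equals 1 near the origin, and hence everywhere. The entries of $\Gamma$ are bounded by $\nu\omega^2$, so $\Lambda_k(h)^2\le C_h\Lambda_k(2h)$ for large $k$. Thus each $\Lambda_k(h)$ is uniformly integrable and $S$ is tight.

Along a subsequence that realizes the limit inferior of this conditional risk, $(S,\Gamma)$ converges in law. In the limit, $\Lambda(h)=\exp(\langle h,S\rangle-\frac12h^\top\Gamma h)$ has mean one for every $h$. Let $u_F$ be the uniform probability vector on $F$. The rate assumption gives, almost surely and for all nonempty $F\subseteq[m]$,
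$$\frac1{|F|}\sum_{i\in F}(e_i-u_F)^\top\Gamma(e_i-u_F)\le\nu H.\tag{13}$$

If $l_v$ denotes the likelihood ratio for $V_i=v$, the Bayes risk is the mean, under the reference law, of
$$\Psi(l)=\min_{x\in\mathcal I}\sum_vG(v)\,l_v\,\psi(x-v).$$
The function $\Psi$ is nonnegative, monotone and Lipschitz. Drop the part of each $l_v$ that comes from replacements. On the remaining part, $P(V+\eta Z)$ is bounded, so we can pass to the limit by Fatou's lemma. Since $\mathbb E\Lambda(h)=1$, removing the restriction in the limit changes the risk by $O(\beta_m)$. Hence $b_m+O(\beta_m)$ is at least the Bayes risk in the limit experiment with likelihood $\mathbb E_Z\Lambda(V+\eta Z)$.

*The effect of the perturbation.* Put $M=(\mathrm{Id}+\eta^2\Gamma)^{-1}$ and $\Gamma'=\Gamma M$. As a function of $h$, Gaussian integration gives
$$\mathbb E_Z\Lambda(h+\eta Z)\propto\exp\big(\langle h,MS\rangle-\tfrac12h^\top\Gamma'h\big),\tag{14}$$
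and diagonalizing $\Gamma$ gives
$$h^\top\Gamma'h=\min_{x\in\mathbb R^m}\Big[(h-x)^\top\Gamma(h-x)+\|x\|_2^2/\eta^2\Big].$$
Let $F=\{i:\Gamma'_{ii}>s\}$. If $F$ is nonempty, take $h=e_i$ and $x=u_F$, and average over $i\in F$. Because (13) holds for all sets simultaneously, we get $s<\nu H+1/(\eta^2|F|)$. Therefore
$$|F|\le\frac{m^{2/3}}{s-\nu H}\quad\text{almost surely}.\tag{15}$$

*The limit in $m$.* Choose $i$ uniformly from $[m]$. For real $v$, let $Q_v$ be the law of $(i,V_{-i},S,\Gamma)$ in the limit experiment when $V_i=v$. Fix $v_0\in\operatorname{supp}G$. By (14), there is a statistic $W$ such that
$$\frac{dQ_{v_0+t}}{dQ_{v_0}}=\exp\big(tW-t^2D/2\big)\quad\text{for all real }t,\tag{16}$$
where $D=\Gamma'_{ii}\le\nu\omega^2$.

Under $\sum_vG(v)Q_v$, the index $i$ is independent of $\Gamma$. Since $G(v_0)>0$, (15) implies $Q_{v_0}(D>s)\to0$.

Give the estimator one more observation, with conditional law $\mathcal N(t(s-D)_+,(s-D)_+)$, and add it to $W$. This cannot increase the Bayes risk. It preserves (16), with $D$ replaced by $\max\{D,s\}$.

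Now $D$ is bounded and tends to $s$ in probability, and $\mathbb Ee^{tW-t^2D/2}=1$ for all $t$. So $\mathbb Ee^{2tW}$ stays bounded, and Cauchy–Schwarz gives $\mathbb Ee^{tW}\to e^{t^2s/2}$. Thus $W$ converges in law to $\mathcal N(0,s)$. The likelihood ratios (16) then converge jointly to those of one observation from $\mathcal N(v,1/s)$. Applying Fatou's lemma to $\Psi$ yields $\liminf_mb_m\ge\mathcal B_G(s)$. ∎

### D.4 A two-round protocol

We prove (d). Let $\gamma$ be small and $\nu=\gamma^{-2}$. Let $G$ put mass $(1-\gamma)/2$ on each of $\gamma$ and $2\gamma$. Put the remaining mass $\gamma$ on the point $D\sim1/\gamma$ that makes the mean one. Most symbols are then light, but the heavy ones carry probability $1-O(\gamma)$.

Let $\Phi$ be the standard normal distribution function. By (a), counting only light symbols, O-RR with $Cn$ users has $\ell_1$ risk
$$R_G\ge(1-\gamma)\,\gamma\,\Phi\big(-\sqrt{CI_g}/2\big).\tag{17}$$

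*First round.* Run O-RR on $\gamma n$ users. The rescaled estimates $k\tilde p_i$ have variance $O(\gamma)$. Let $\mathcal H=\{i:k\tilde p_i>D/2\}$, and keep these estimates on $\mathcal H$. As $k\to\infty$, Chebyshev's inequality gives three bounds:

- The symbols in $\mathcal H$ contribute $O(\gamma^{3/2})$ to the risk.
- Each symbol with $kp_i\ge3D/4$ is missed with probability $O(\gamma^3)$.
- The expected mass outside $\mathcal H$ is $O(\gamma)$.

*Second round.* With $w=\sqrt{1+\omega}$, set
$$(t,b_0,b_1)=\begin{cases}\left(\frac1{\omega+1},\ \frac{\omega+1}{4\omega},\ \frac{3-\omega}4\right),&\omega\le3,\\[1mm]\left(\frac1{w+2},\ \frac1{w+1},\ 0\right),&\omega\ge3.\end{cases}$$
Define a base law by drawing $a\sim\mathrm{Bern}(t)$ and then independent $Z_i\sim\mathrm{Bern}(b_a)$ for $i\notin\mathcal H$. Put $Z_i=a$ for $i\in\mathcal H$. Substitution shows that, under this law,
$$\mathbb EZ_i=t\ \text{ for all }i,\qquad\frac{\lambda^2}{1+\lambda t}\,\mathbb E\,\frac{b_a(1-b_a)}{1+\lambda a}=J.$$
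A user holding $x$ reports $(a,Z)$ with density $(1+\lambda Z_x)/(1+\lambda t)$ relative to the base law. This mechanism is $\varepsilon$-private.

For $i\notin\mathcal H$, consider the statistic
$$\frac{\lambda(Z_i-b_a)}{J(1+\lambda a)}.$$
Its mean is $\mathbf 1\{x=i\}$. Its second moment is $1/J$ if $x\in\mathcal H$, and by privacy it is at most $\omega/J$ otherwise.

Average this statistic over the remaining $(1-\gamma)n$ users, multiply by $k$, and round to the nearer of $\gamma$ and $2\gamma$. The mass outside $\mathcal H$ is at most $\sqrt\gamma$ with probability $1-O(\sqrt\gamma)$. By the central limit theorem, a light symbol is therefore rounded wrongly with probability $\Phi(-\sqrt J/2)+o_\gamma(1)$. Missed heavy symbols add $O(\gamma^3)$ to the risk. Hence
$$R_G\le\gamma\big(\Phi(-\sqrt J/2)+o_\gamma(1)\big).$$
If $CI_g<J$, this is strictly smaller than the bound in (17) for small $\gamma$. ∎
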